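# Simultaneous EFL and 2/7-MMS allocations for submodular valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness for indivisible items can be measured against a share, such as the maximin share (MMS), or by comparing bundles, as in EF1 and its strengthening EFL. For equally entitled agents with monotone submodular valuations, Feige and Fine showed that some allocation is both EFL and $0.142$-MMS. We more than double this ratio, to $2/7$, and prove it for the anyprice share (APS), which dominates the MMS. A randomized polynomial time algorithm with value queries attains $2/7-\varepsilon$. When the number of agents is sufficiently large as a function of $\varepsilon$, we show that allocations that are EFL and $(1/3-\varepsilon)$-APS exist. Our main tool is an inequality for filling bins adaptively by sampling without replacement.

## 1 Introduction

A set $\mathcal M$ of $m$ indivisible items is to be divided among $n$ agents with equal entitlements. An allocation is a partition $(A_1,\dots,A_n)$ of all of $\mathcal M$. Throughout, each valuation $v_i$ is normalized, monotone and *submodular*: the marginal $v_i(e\mid S)=v_i(S\cup\{e\})-v_i(S)$ does not increase as $S$ grows. We seek a single allocation that meets a share-based requirement and an envy-based one.

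**Definition 1.1 (Shares).** The *maximin share* $\mathrm{MMS}_i$ [Bud11] is the largest $t$ such that $\mathcal M$ splits into $n$ bundles, each worth at least $t$ to agent $i$. The *anyprice share* $\mathrm{APS}_i$ [BEF24] is the largest $t$ for which there are weights $\lambda_B\ge0$, supported on bundles with $v_i(B)\ge t$, such that
$$\sum_B\lambda_B=n\qquad\text{and}\qquad\sum_{B\ni e}\lambda_B\le1\quad\text{for every item }e.$$
An allocation is $\rho$-APS if $v_i(A_i)\ge\rho\cdot\mathrm{APS}_i$ for all $i$, and likewise for $\rho$-MMS.

A partition supplies such weights, so every $\rho$-APS allocation is $\rho$-MMS.

**Definition 1.2 (EFL [BBKN18]).** An allocation is *EFL* if, for all $i,j$ with $|A_j|\ge2$, some $g\in A_j$ satisfies $v_i(A_i)\ge\max\{v_i(A_j\setminus\{g\}),\,v_i(g)\}$. Omitting the term $v_i(g)$ gives the weaker notion EF1.

Feige and Fine [FF26a] proved that EFL is compatible with $0.142$-MMS. Our main theorem raises the ratio to $2/7>0.285$ and strengthens the share.

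**Theorem 1.3.** *Every instance with submodular valuations has an allocation that is both EFL and $\frac27$-APS. For every $\varepsilon>0$, a randomized algorithm with value queries finds an EFL and $(\frac27-\varepsilon)$-APS allocation with probability at least $1-2^{-m}$, in time polynomial in $n$, $m$ and $1/\varepsilon$.*

The ratio improves further with many agents. No assumption on the values of single items is needed.

**Theorem 1.4.** *For every $\varepsilon>0$ there is $n_0$ such that every instance with submodular valuations and $n\ge n_0$ agents has an allocation that is both EFL and $(\frac13-\varepsilon)$-APS.*

### 1.1 Closely related work

The envy cycle elimination algorithm [LMMS04] repeatedly adds an item to a bundle that nobody envies. In the version RECE1 of [FF26a], each agent first takes her favorite remaining item, and the other items then arrive in uniformly random order. RECE1 needs only comparison queries, and its output is always EFL.

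Feige and Fine show that this output is $0.142$-MMS with positive probability. With the agents in random order, they also show that each agent expects $0.2219$ of her MMS. They ask whether significantly better ratios hold for RECE1. We improve both.

**Theorem 1.5.** *Suppose that valuations are submodular. If the agents take their first items in uniformly random order, the output of RECE1 is $\frac{10}{37}$-APS with probability at least $0.09$, and $\frac14$-APS with probability at least $\frac{27}{32}$. Under any fixed order, every agent $i$ has $\mathbb E[v_i(A_i)]\ge0.27\cdot\mathrm{APS}_i$.*

The following table places these results among earlier ones for submodular valuations.

| Envy guarantee | Share guarantee | Source |
|---|---|---|
| none | $1/3$-MMS | [GHSSY22] |
| none | $10/27$-MMS; $1/3$-APS | [BF23] |
| EFL | $0.142$-MMS | [FF26a] |
| EFL | $2/7$-APS | Theorem 1.3 |
| EFL | $(1/3-\varepsilon)$-APS, for $n\ge n_0(\varepsilon)$ | Theorem 1.4 |

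### 1.2 Overview of the proof

Like RECE1, our algorithms have two phases. A *seeding* gives each agent at most one item, her *seed*. The other items form the *pool*. The *random phase* then runs envy cycle elimination on the pool in random order.

Each agent $i$ has a threshold $\tau_i$. An item $e$ is *heavy* for her if $v_i(e)\ge\tau_i$, and she *fails* if her final value is below $\tau_i$. Let $s_i$ be $n$ minus the number of items heavy for her. The heart of the paper is the following bound.

**Lemma 1.6.** *Let $3<r\le4$ and $0<\tau_i\le\mathrm{APS}_i/r$. Start the random phase from a seeding in which no pool item is heavy for $i$, and write $s=s_i$.*

*(a) If $s\le r$, agent $i$ does not fail.*

*(b) Suppose that $s>r$, that at least $k\ge0$ agents are unseeded, and that $z=r-2+\frac{k}{2s}$ is at most $2$. Then agent $i$ fails with probability at most $z^{(3-r)s}$.*

For Theorem 1.3 we depart from RECE1 and seed an agent only if her seed is heavy for her. Only unseeded agents can then fail. If they are few, the union bound has few terms. If they are many, the base $z$ is larger.

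### 1.3 Key ideas

Scale $v_i$ so that $\tau_i=1$, and view the bundles as bins that *close* on reaching value $1$. As observed in [FF26a], agent $i$ can fail only if items go exclusively to open bins and the pool runs out before all bins close.

**Key idea 1: each bin is analysed against the full pool.** The analysis in [FF26a] follows the pool as it shrinks, and its bound on marginal values weakens as the pool empties. We avoid this loss. We place the items at random on a circle and let the bins scan it for items. The resulting distribution does not depend on where the bins scan, so we may give each bin a private arc. This lets us compare the process with independent bins that sample with replacement (Lemma 4.1).

**Key idea 2: consumption is measured by weight.** We give the items additive weights whose total is known exactly. In a failing run all of this weight is consumed. Lemma 4.1 allows each item its own multiplier, which turns this fact into an exponentially small factor.

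**Key idea 3: nearly empty bins waste little.** An item's weight is wasted to the extent that it exceeds the item's marginal value. We show that the waste in a bin is at most proportional to the bin's current value. A potential with a quadratic term exploits this (Proposition 5.1).

**Key idea 4: with many agents, we choose who is unseeded.** Large $n$ does not force large $s_i$. However, an unseeded agent with small $s_i$ can trade places with almost any other agent. By averaging, we find a group of agents who succeed together with probability bounded away from zero (Section 7).

### 1.4 Discussion

We do not claim that our ratios are tight. Theorem 1.4 approaches the APS ratio that [BF23] obtains with no envy requirement, but it does not reach the $10/27$-MMS of that paper. Lemma 1.6 becomes trivial at $r=3$, so passing $1/3$ needs a further idea. Whether EFL and $1/3$-APS are compatible for every $n$ also remains open. Our proof uses submodularity in Claim 2.1, and it does not cover XOS valuations.

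### 1.5 Further related work

For additive valuations, $2/3$-MMS is compatible with EF1 [AR25] and with EFL [Fei25]. EFL together with $\frac{2n}{3n-1}$-APS is achievable in polynomial time [AAM26].

Without envy requirements, $5/16$-MMS allocations exist for XOS valuations [LS26], and $1/8$-MMS allocations exist for subadditive ones [FF26b]. For additive valuations the achievable MMS ratio tends to $1$ as $n$ grows [FG26, LLTWZ26].

Comparing sampling without and with replacement goes back to Hoeffding [Hoe63]. Step 2 in the proof of Lemma 4.1 is a weighted variant of negative dependence for balls and bins [DR98]. The freedom to reorder the scanning resembles the abelian property in [DF91].

## 2 Preliminaries

If $m<n$, all shares are $0$, and giving each agent at most one item is EFL. We therefore assume $m\ge n$. An agent with threshold $0$ never fails.

We use two standard facts: a submodular valuation $v$ is subadditive, and $\min\{v,r\}$ is again submodular. The next claim builds weights from marginals along a fixed order, as [FF26a] does on MMS bundles.

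**Claim 2.1.** *Let $v$ be a submodular valuation whose APS is at least $r>1$. Let $H=\{e:v(e)\ge1\}$ and $L=\mathcal M\setminus H$, and suppose that $s=n-|H|\ge1$.*

*(a) For every set $Z$ of at most $s-1$ items, $v(L\setminus Z)\ge r$.*

*(b) There are weights $0\le\ell(e)\le v(e)$ on $L$, of total $rs$, such that every $S$ with $v(S)<1$ satisfies*
$$\sum_{e\in L}\max\{\ell(e)-v(e\mid S),\,0\}\le s\cdot v(S).\tag{1}$$

*Proof.* Take weights $\lambda_B$ as in Definition 1.1. The bundles meeting $H$ have total weight at most $|H|$. Discard them, and scale the rest down to total weight $s$. The bundles meeting $Z$ have total weight at most $s-1$, so some remaining bundle avoids $Z$. This proves (a).

Let $u=\min\{v,r\}$. Fix an order on the items, and let $B_{<e}$ be the items of $B$ that precede $e$. Define
$$\ell(e)=\sum_{B\ni e}\lambda_B\,u(e\mid B_{<e}),\qquad \mu(e)=\sum_{B\ni e}\lambda_B\,u(e\mid S\cup B_{<e}).$$
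By submodularity, $\mu(e)\le\ell(e)\le v(e)$. Also $\mu(e)\le u(e\mid S)\le v(e\mid S)$, where the last step uses $u(S)=v(S)$. Hence each term of (1) is at most $\ell(e)-\mu(e)$.

Telescoping within each bundle gives $\sum_e\ell(e)=rs$ and $\sum_e\mu(e)=s(r-v(S))$. Subtracting proves (1). ∎

## 3 The algorithm

Given a seeding, we call its $n$ bundles *bins*. A bin keeps its identity when it gains items or changes owner. Let $P$ denote the initial pool.

**The random phase.** While unallocated items remain:

1. Rotate bins along envy cycles until the envy graph is acyclic. This takes polynomial time and lowers no agent's value [LMMS04].
2. Pick a bin that nobody envies, breaking ties by any fixed rule.
3. Add a uniformly random unallocated item to this bin.

**Claim 3.1.** *Let $A$ be the resulting allocation.*

*(a) If a bin with contents $S$ is picked in step 2, then $v_i(A_i)\ge v_i(S)$ for all $i$.*

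*(b) If $v_i(A_i)\ge v_i(e)$ for all $i$ and all $e\in P$, then $A$ is EFL.*

*Proof.* Nobody envies $S$ when it is picked, and values never decrease. This gives (a). In a final bundle with at least two items, the last item $g$ comes from $P$. Applying (a) to the round in which $g$ was added gives (b). ∎

Call a seeding *proper* if it satisfies two conditions:

- Each seeded agent finds her seed heavy, and at least as valuable as every pool item.
- No pool item is heavy for an unseeded agent.

Since $m\ge n$, the pool is nonempty whenever some agent is unseeded. Hence unseeded agents in a proper seeding have positive thresholds. Claim 3.1(b) gives the following.

**Corollary 3.2.** *If the seeding is proper and no unseeded agent fails, the output is EFL and every agent reaches her threshold.*

The *threshold seeding* visits the agents in order. Each takes her favorite remaining item if it is heavy for her, and otherwise takes nothing. This seeding is proper.

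## 4 Filling bins without replacement

### 4.1 The filling process

Let $P$ be a finite set. For each bin $j\in[s]$, let $\mathcal O_j$ be a nonempty family of subsets of $P$ that is closed under taking subsets. Bin $j$ is *open* while the set of items it has received from $P$ belongs to $\mathcal O_j$.

In each round, a fixed *rule* picks an open bin as a function of the sequence of items drawn so far. That bin receives a uniformly random remaining item. The process *succeeds* when no bin is open, and *fails* if the items run out while some bin is open.

We realize the process by *scanning*. Place the items independently and uniformly on a circle of circumference $1$. In each round, the picked bin chooses an order in which to traverse the unscanned arcs. This choice may depend on the past and on independent randomness. The bin scans until it meets an item, and takes it. If the process fails, the first open bin finally scans whatever is left.

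Let $T_j$ be the total length scanned by bin $j$, and let $T=\sum_jT_j$. Then $T\le1$, and almost surely $T=1$ exactly when the process fails.

Suppose that $N$ items and length $x$ remain. Given the past, these items are independent and uniform on the unscanned part. So the next item is uniform among them, and the length scanned is independently distributed as the minimum of $N$ uniform points in $[0,x]$. This holds for every traversal order. Therefore:

> (∗) For a fixed rule, the distribution of $(T_1,\dots,T_s)$ does not depend on the traversal orders.

### 4.2 The comparison lemma

**Lemma 4.1.** *Let $z_e\ge1$ for $e\in P$. For each $j$, let $h_j:2^P\to[1,\infty)$ equal $1$ outside $\mathcal O_j$ and satisfy*
$$\sum_{e\in P}z_e\,h_j(S\cup\{e\})\le|P|\cdot h_j(S)\qquad\text{for all }S\in\mathcal O_j.\tag{2}$$
*Put $\Lambda=\sum_e(z_e-1)$ and $Q=\prod_jh_j(\emptyset)\big/\prod_ez_e$. Then for every rule and every $\delta\ge0$,*
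$$\Pr[T\ge1-\delta]\le\exp(\Lambda\delta)\cdot Q.$$
*In particular, the process fails with probability at most $Q$.*

The sum in (2) ranges over all of $P$, regardless of what the other bins have taken.

*Proof.* Let each item $e$ arrive at an independent exponential time of rate $z_e$, and let $Y(t)$ be the set of items that have arrived by time $t$. Put
$$p_j(t)=\Pr[Y(t)\in\mathcal O_j],\qquad C=\prod_e\frac{\exp(z_e-1)}{z_e}\ge1.$$
In Steps 1 and 2 we prove that for every $J\subseteq[s]$ and all positive $(t_j)_{j\in J}$,
$$\Pr[T_j>t_j\text{ for all }j\in J]\le C\prod_{j\in J}p_j(t_j).\tag{3}$$
We may assume $\sum_{j\in J}t_j<1$, since otherwise the event is empty. Set $t_j=0$ for $j\notin J$.

**Step 1: private arcs.** Choose disjoint arcs $I_j$ of lengths $t_j$, and let $I_0$ be the rest of the circle. Let $X_j$ be the set of items in $I_j$. By (∗), we may let bin $j$ scan $I_j$ first, then $I_0$, and only then the other arcs.

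On the event in (3), the *excess* $\sum_j\max\{T_j-t_j,0\}$ equals $T-\sum_jt_j$, which is at most $|I_0|$.

Suppose that some bin scans a positive length of another bin's arc, and consider the first moment at which this begins. By then $I_0$ has been fully scanned, entirely by bins that had completed their own arcs. So the excess accumulated so far is already $|I_0|$. The intruding bin has also completed its own arc, so it pushes the excess above $|I_0|$.

Thus no intrusion occurs on the event in (3). Each bin $j\in J$ receives all of $X_j$ and then continues scanning. Only open bins scan, so $X_j\in\mathcal O_j$. The left side of (3) is therefore at most $\Pr[X_j\in\mathcal O_j\text{ for all }j\in J]$.

**Step 2: making the bins independent.** At present, an item $e$ joins at most one set, and it joins $X_j$ with probability $t_j$. We switch the items, one at a time, to a second model in which $e$ joins each $X_j$ independently with probability $1-\exp(-z_et_j)$.

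When switching $e$, condition on the memberships of all other items. If some $X_j\setminus\{e\}$ lies outside $\mathcal O_j$, the event has probability $0$ in both models. Otherwise, let $x$ be the sum of $t_j$ over those $j\in J$ with $X_j\cup\{e\}\notin\mathcal O_j$. The event has probability $1-x$ before the switch and $\exp(-z_ex)$ after it. The inequality $\xi\le\exp(\xi-1)$ at $\xi=z_e(1-x)$ gives
$$1-x\le\frac{\exp(z_e-1)}{z_e}\cdot\exp(-z_ex).$$
After all switches, the sets $X_j$ are independent, and $X_j$ is distributed as $Y(t_j)$. This proves (3).

**Step 3: a single bin.** Let $f(t)=\mathbb E[h_j(Y(t))]-1\ge0$. At state $S$, the drift of $h_j(Y(t))$ is
$$\sum_ez_e\bigl(h_j(S\cup\{e\})-h_j(S)\bigr).$$
It is $0$ for $S\notin\mathcal O_j$, and by (2) it is at most $-\Lambda h_j(S)$ for $S\in\mathcal O_j$. Hence $f'(t)\le-\Lambda(f(t)+p_j(t))$. Equivalently, $(\exp(\Lambda t)f(t))'\le-\Lambda\exp(\Lambda t)p_j(t)$. Integrating and using $f(1)\ge0$,
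$$1+\int_0^1\Lambda\exp(\Lambda t)\,p_j(t)\,dt\le h_j(\emptyset).\tag{4}$$

**Step 4: combining the bins.** We have the identity
$$\exp(\Lambda T)=\prod_j\Bigl(1+\int_0^1\Lambda\exp(\Lambda t)\,\mathbf 1[T_j>t]\,dt\Bigr).$$
Expand the product as a sum over $J\subseteq[s]$, take expectations, and apply (3) inside each integral. The sum factors again, and (4) gives
$$\mathbb E[\exp(\Lambda T)]\le C\prod_jh_j(\emptyset)=\exp(\Lambda)\,Q.$$
Markov's inequality completes the proof. ∎

## 5 The failure probability of one agent

Fix $r\in(3,4]$ and an agent $i$ with $0<\tau_i\le\mathrm{APS}_i/r$, for whom no pool item is heavy. Write $v=v_i/\tau_i$ and $s=s_i$.

All her heavy items are seeds, so exactly $s$ bins start without a heavy item. We call these bins *light*. If $s=0$ she cannot fail, so assume $s\ge1$. Denote the initial contents of the light bins by $G_1,\dots,G_s$. Her filling process is defined by
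$$\mathcal O_j=\{S\subseteq P: v(G_j\cup S)<1\}.$$

### 5.1 A potential function

Take the weights $\ell$ of Claim 2.1, and write $\ell(S)=\sum_{e\in S}\ell(e)$. Let
$$a_j=\ell(G_j)\in[0,1),\qquad a=\frac1s\sum_ja_j,\qquad b=r-a>2.$$
Then $\ell(P)=bs$. For $1<z\le2$, define
$$y=\frac{z-1}{2(b-z)},\qquad F(x)=1+y(3-x^2),\qquad \bar F=\frac1s\sum_jF(a_j).$$

**Proposition 5.1.** *For every rule, every $z\in(1,2]$ and every $\delta\ge0$, the filling process of agent $i$ satisfies*
$$\Pr[T\ge1-\delta]\le\bigl(\exp(4\delta)\,z^{2-r}\bar F\bigr)^s.$$
*If at least $k$ bins start empty and $z=r-2+\frac k{2s}\le2$, then $\bar F\le z$.*

*Proof.* Let $\varphi(x)=z^{2-x}F(x)$ for $0\le x<1$, and $\varphi(x)=1$ for $x\ge1$. This function is non-increasing and at least $1$. We apply Lemma 4.1 with
$$z_e=z^{\ell(e)},\qquad h_j(S)=\varphi(v(G_j\cup S)).$$

*One step of the potential.* For $x,d\in[0,1)$ we claim that
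$$\varphi(x+d)\le z^{2-x-d}\bigl(F(x)-2yxd\bigr).\tag{5}$$
If $x+d<1$, this follows from $F(x+d)=F(x)-2yxd-yd^2$. Otherwise the left side is $1$, and both factors on the right are at least $1$, because $x+d\le2$ and $x^2+2xd\le3$.

*Verifying (2).* Fix $S\in\mathcal O_j$ and let $x=v(G_j\cup S)<1$. Split each weight into a useful part and a wasted part:
$$d_e=\min\{\ell(e),\,v(e\mid G_j\cup S)\},\qquad w_e=\ell(e)-d_e.$$
Both lie in $[0,1)$. By (1), $\sum_{e\in P}w_e\le sx$, and so $\sum_{e\in P}d_e\ge s(b-x)$.

Using the monotonicity of $\varphi$, then (5), and then $1\le z^{w_e}\le1+(z-1)w_e$,
$$z_e\,h_j(S\cup\{e\})\le z^{2-x}z^{w_e}\bigl(F(x)-2yxd_e\bigr)\le z^{2-x}\bigl(F(x)+(z-1)F(x)w_e-2yxd_e\bigr).$$
Sum over $e\in P$ and substitute $z-1=2y(b-z)$:
$$\sum_{e\in P}z_e\,h_j(S\cup\{e\})\le|P|\,h_j(S)+2ysx\,z^{2-x}\bigl[(b-z)F(x)-(b-x)\bigr].$$
The bracket equals
$$(1-x)\Bigl(\frac{(z-1)(1+x)}2-1\Bigr),$$
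which is at most $0$ because $z\le2$. So (2) holds.

*Evaluating the bound.* We have $\Lambda\le(z-1)\ell(P)\le4s$. Since $v(G_j)\ge a_j$,
$$Q\le z^{-bs}\prod_j\varphi(a_j)=z^{(2-r)s}\prod_jF(a_j)\le\bigl(z^{2-r}\bar F\bigr)^s,$$
where the last step is the AM–GM inequality. Lemma 4.1 now gives the first assertion.

For the second, every bin satisfies $3-a_j^2\le4-2a_j$, and an empty bin satisfies this with slack $1$. The average of $3-a_j^2$ is therefore at most $4-2a-k/s$, which equals $2(b-z)$ for the stated $z$. Hence $\bar F\le1+2y(b-z)=z$. ∎

### 5.2 Proof of Lemma 1.6

Suppose that agent $i$ fails. By Claim 3.1(a), every picked bin has $v$-value below $1$ when picked, so it is an open light bin. Her own final bin is also light and open.

(a) This is the counting argument behind the $1/n$ bound in [FF26a]. All items that are not heavy end in light bins. From each light bin other than hers, remove the last pool item it received, if any. At most $s-1$ items are removed, and each of the $s$ remaining sets has value below $1$. Claim 2.1(a) and subadditivity give $r<s$.

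(b) Consider the rule that copies the algorithm as long as the algorithm picks open light bins, and afterwards picks the first open bin. Whenever agent $i$ fails, her filling process fails under this rule. Her failure probability is thus at most $\Pr[T\ge1]$, and Proposition 5.1 gives
$$\Pr[i\text{ fails}]\le\bigl(z^{2-r}\bar F\bigr)^s\qquad\text{for every }z\in(1,2].\tag{6}$$
For $z=r-2+\frac{k}{2s}$, the right side is at most $z^{(3-r)s}$. ∎

## 6 Completing the proofs for all $n$

### 6.1 The main theorem

**Proposition 6.1.** *Consider a proper seeding, for arbitrary thresholds, with exactly $k\ge1$ unseeded agents. An unseeded agent with $\tau_i\le\frac27\mathrm{APS}_i$ fails with probability at most $0.99/k$.*

*Proof.* Let $\pi$ be her failure probability, and take $r=7/2$. Empty bins are light, so $s=s_i\ge k$. By Lemma 1.6(a) we may assume $s\ge4$. Lemma 1.6(b) gives $\pi\le z^{-s/2}$ with $z=\frac32+\frac k{2s}\le2$. For fixed $k$, the quantity $z^s=(\frac32)^s(1+\frac k{3s})^s$ increases with $s$. We distinguish five cases.

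- If $k\le2$, then $k\pi\le2(3/2)^{-2}=8/9$.
- If $k=3$, the worst case is $s=4$, and $k\pi\le3(15/8)^{-2}<0.86$.
- If $k=4$ and $s\ge5$, then $k\pi\le4\cdot1.9^{-5/2}<0.81$.
- If $k\ge5$, then $z\ge1+k/s\ge2^{k/s}$, so $k\pi\le k2^{-k/2}\le5/\sqrt{32}<0.89$.
- If $k=s=4$, all light bins start empty, so $a=0$ and $b=7/2$. Use (6) with $z=1.9$, for which $\bar F=59/32$. Then $k\pi\le4\,(59/32)^4/1.9^6<0.983$. ∎

*Proof of Theorem 1.3.* Set $\tau_i=\frac27\mathrm{APS}_i$ and use the threshold seeding. By Proposition 6.1 and a union bound, with probability at least $0.01$ no unseeded agent fails. By Corollary 3.2, the output is then EFL and $\frac27$-APS. Appendix A gives the algorithm that does not know the shares. ∎

### 6.2 The guarantees of RECE1

*Proof of Theorem 1.5.* Fix $r\in(3,4]$, set $\tau_i=\mathrm{APS}_i/r$, and let $q=(r-2)^{3-r}$. An agent whose seed is heavy for her does not fail. If her seed is not heavy, then no pool item is heavy for her either, and Lemma 1.6 applies with $k=0$. So under any order she fails with probability at most $q^{s_i}$, and only if $s_i>r$.

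She has $n-s_i$ heavy items, so she obtains one unless she is among the last $s_i$ agents. Under a random order, the probability that some agent fails is therefore at most
$$\sum_{i:\,s_i>r}\frac{s_i}{n}\,q^{s_i}\le\max_{s\in\mathbb N,\ s>r}s\,q^s.$$
For $r=4$ we have $q=\frac12$, and the maximum is $\frac5{32}$. For $r=3.7$ we have $q<0.69$, and the maximum is $4q^4<0.91$.

Now fix any order, and take $r=4,\frac{37}{10},\frac72,\frac{10}3$ in turn. The probabilities that agent $i$ gets less than $\frac14,\frac{10}{37},\frac27,\frac3{10}$ of her APS are at most $\frac1{32},\,0.23,\,\frac49,\,0.69$, respectively. Her expected fraction of the APS is thus at least
$$\tfrac14\cdot\tfrac{31}{32}+\bigl(\tfrac{10}{37}-\tfrac14\bigr)\cdot0.77+\bigl(\tfrac27-\tfrac{10}{37}\bigr)\cdot\tfrac59+\bigl(\tfrac3{10}-\tfrac27\bigr)\cdot0.31>0.27.\qquad∎$$

## 7 Handling many agents

We prove Theorem 1.4. Fix $r\in(3,4]$ with $1/r\ge1/3-\varepsilon$, and set $\tau_i=\mathrm{APS}_i/r$. Let $q=(r-2)^{3-r}\in[\frac12,1)$. Choose a positive integer $K$ such that $sq^s\le\frac12$ for all $s>K$.

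By Corollary 3.2, it suffices to find a proper seeding from which, with positive probability, no unseeded agent fails. By Lemma 1.6, an unseeded agent $i$ fails with probability at most $q^{s_i}$.

### 7.1 Exchanging seeds

Among the matchings of agents to items that are heavy for them, take one of maximum size and, subject to that, of maximum total value. This is a proper seeding. Let $U$ be its set of unseeded agents. Each $i\in U$ has $s_i\ge|U|$. If $|U|>K$, their failure probabilities sum to at most $\frac12$, and we are done.

Assume $|U|\le K$, and let $R=\{i\in U:s_i\le n/(2K)\}$. The failure probabilities of the agents in $U\setminus R$ sum to at most
$$\eta_n=Kq^{n/(2K)},$$
which tends to $0$ as $n$ grows. So we may assume $R\ne\emptyset$.

Let $D$ be the set of agents who hold a seed that is heavy for every member of $R$. Each $i\in R$ excludes exactly $s_i$ agents, so $|D|\ge n/2$. No pool item is heavy for a member of $D$. Otherwise she could take that item and pass her seed to a member of $R$, enlarging the matching.

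For any $D'\subseteq D$ with $|D'|=|R|$, we may therefore pass the seeds of $D'$ to $R$. The result is a proper seeding with *the same bins and the same pool*, whose unseeded agents are $(U\setminus R)\cup D'$.

If $D$ contains $K$ agents with $s_i>K$, choose $D'$ among them. The total failure probability is then at most $\frac12+\eta_n$, which is below $1$ for large $n$.

In the remaining case, $D_0=\{i\in D:s_i\le K\}$ has size $N\ge n/2-K$. Each $i\in D_0$ also has $s_i\ge|U|\ge1$.

### 7.2 Success events that do not depend on the exchange

We implement the random phase by scanning. Give each of the $n$ bins an independent uniform starting point on the circle. When picked, a bin scans clockwise from its starting point, skipping what has already been scanned.

For $i\in D_0$, the starting points of her $s_i$ light bins cut the circle into arcs. Assign to each light bin the arc that begins at its starting point. Let $E_i$ be the event that, for every light bin, its initial contents together with the items in its arc are worth at least $\tau_i$ to her. This event depends only on the item positions and the starting points, and not on $D'$.

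**Claim 7.1.** *If $E_i$ occurs, agent $i$ does not fail, whichever $D'$ is chosen.*

*Proof.* Suppose that $E_i$ occurs and she fails. Then only her open light bins are ever picked. As long as no bin has left its arc, every open light bin still has an unallocated item in its own arc, by $E_i$. By induction, no bin ever leaves its arc.

All items are eventually allocated, so each light bin ends with all the items of its arc. Every bin is then worth at least $\tau_i$ to her, a contradiction. ∎

**Claim 7.2.** *There is $p>0$, depending only on $r$ and $K$, such that $\Pr[E_i]\ge p$ for all $i\in D_0$.*

*Proof.* Let $s=s_i$. The vector $(t_1,\dots,t_s)$ of arc lengths is uniform on the simplex $\{t\ge0:\sum_jt_j=1\}$. On the same circle, with the same clockwise scanning, run her filling process under the rule that picks the first open bin. By (∗), the vector $(T_1,\dots,T_s)$ is independent of the starting points.

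Suppose that $T_j<t_j$ for all $j$. No bin leaves its arc, since the first bin to do so would have scanned the whole arc. Also $T<1$, so all bins close. Hence $E_i$ occurs.

Given $T_1,\dots,T_s$ with $T<1$, the probability that $t_j>T_j$ for all $j$ is $(1-T)^{s-1}$. Take $\delta=\frac18\ln(1/q)\in(0,1)$. Proposition 5.1 with $z=r-2$ gives
$$\Pr[T\ge1-\delta]\le(\exp(4\delta)\,q)^s\le\sqrt q.$$
So $p=\delta^K(1-\sqrt q)$ suffices. ∎

*Completing the proof of Theorem 1.4.* Let $X$ count the agents $i\in D_0$ for whom $E_i$ occurs, so that $\mathbb E[X]\ge pN$. Choose $D'$ uniformly among the subsets of $D_0$ of size $d=|R|\le K$. For $N\ge2K/p$, Jensen's inequality gives
$$\Pr\Bigl[\bigcap_{i\in D'}E_i\Bigr]=\frac{\mathbb E\binom Xd}{\binom Nd}\ge\mathbb E\Bigl[\Bigl(\frac{\max\{X-K,0\}}N\Bigr)^d\Bigr]\ge\Bigl(\frac p2\Bigr)^K.$$
Some fixed $D'$ achieves this bound. For that choice, Claim 7.1 shows that no unseeded agent fails with probability at least $(p/2)^K-\eta_n$. This is positive once $n$ exceeds a bound that depends only on $\varepsilon$. ∎

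## Appendix A. The algorithmic part of Theorem 1.3

We lower the thresholds geometrically, a device used in [BK20]. Assume $0<\varepsilon<\frac27$.

Let $x_i$ be the $n$-th largest value of a single item for agent $i$. Her $n$ best singletons show that $\mathrm{APS}_i\ge x_i$. Some bundle in Definition 1.1 avoids her $n-1$ best items, so $\mathrm{APS}_i\le mx_i$ by subadditivity.

Start with $\tau_i=mx_i$ and repeat the following, with a parameter $N$ to be chosen.

1. Compute the threshold seeding, and let $k$ be the number of unseeded agents.
2. Run the random phase $N$ times independently. If no agent fails in some run, output that run.
3. Otherwise, some unseeded agent failed in at least $N/k$ runs. Multiply her threshold by $1-\varepsilon$.

By Corollary 3.2, any output is EFL and meets the current thresholds.

Call a reduction *wrong* if the agent's threshold was already at most $\frac27\mathrm{APS}_i$. By Proposition 6.1, such an agent fails in each run with probability at most $0.99/k$. Hoeffding's inequality [Hoe63] bounds the probability that her failure frequency reaches $1/k$ by $\exp(-2N(0.01/k)^2)$. So a given iteration makes a wrong reduction with probability at most $n\exp(-2N(0.01/n)^2)$.

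As long as no reduction is wrong, every threshold stays at least $(1-\varepsilon)\frac27\mathrm{APS}_i$, and each is reduced at most $1+\varepsilon^{-1}\ln(3.5m)$ times. The algorithm then stops within $1+n(1+\varepsilon^{-1}\ln(3.5m))$ iterations, and we abort if it does not. A union bound over these iterations shows that some $N$ polynomial in $n$, $m$ and $1/\varepsilon$ makes the probability of a wrong reduction at most $2^{-m}$. ∎
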